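# A SHARP THRESHOLD FOR ROOT-$n$ ESTIMATION IN A PARTIALLY LINEAR ERRORS-IN-VARIABLES MODEL WITH LINEARLY RELATED COVARIATES

Claude

*Autonomous unpublished manuscript*

We study the regression $E(Y\mid X,T)=\theta T+g(X)$ when $X$ is observed with normal error of variance $\sigma^2$. Liang, Härdle and Carroll conjectured that $\theta$ has a parametric rate of estimation, although the rate for $g$ is logarithmic. We examine the conjecture when $X=\gamma T+V$, where $\gamma\ne0$, $V$ is independent of $T$, and the distributions of $T$ and $V$ are unknown. For Lipschitz $g$, under moment conditions, we construct a root-$n$ consistent and asymptotically normal estimator whenever the density of $T$ is bounded below by a multiple of a sufficiently wide normal density. The required width is sharp. For example, if $T$ and $V$ are in fact normal and $\lambda$ is the reliability ratio of $V$, the parametric rate is attainable when $\operatorname{var}(\gamma T)>(1+\lambda)\sigma^2/4$. When the inequality is reversed, no estimator is root-$n$ consistent throughout a neighborhood of this design. For normal $V$ we also bound the rates that remain available. They are polynomial for normal $T$, and of the form $\exp\{-c(\log n)^{1/2}\}$ for bounded $T$ with a density bounded below on an interval.

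*Key words and phrases.* Deconvolution, errors-in-variables, exposure model, partially linear model, residual confounding, uncertainty principle.

## 1. Introduction and background

Suppose that we observe $n$ independent copies of $(Y,T,W)$, where

$$
Y=\theta T+g(X)+\varepsilon,\qquad W=X+U. \tag{1}
$$

The covariates are scalar, $g$ is unknown and $E(\varepsilon\mid X,T)=0$. The error $U$ is $N(0,\sigma^2)$ and independent of $(Y,X,T)$. Except in Section 5, $\sigma^2>0$ is known. Thus $\theta$ is the effect of $T$ after nonparametric adjustment for a mismeasured confounder.

Liang, Härdle and Carroll (1999) treated the partially linear model with error in the linear part, and closed by asking about (1). Fan and Truong (1993) had shown that normal error permits only logarithmic rates for a regression function. Liang, Härdle and Carroll conjectured that $\theta$ could nevertheless be estimated at the rate $n^{-1/2}$.

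Deconvolution estimators for such models were studied by Liang (2000) and Zhu and Cui (2003). For supersmooth errors, Liang's root-$n$ result takes the two covariates to be independent, so that there is no confounding; see also Härdle, Liang and Gao (2000). In Tsiatis and Ma (2004), Ma and Carroll (2006) and Butucea and Taupin (2008), the mismeasured covariate enters the regression parametrically.

We leave $g$ nonparametric and describe the confounding by the linear exposure model

$$
X=\gamma T+V,\qquad V\text{ independent of }T,\qquad \gamma\neq0. \tag{2}
$$

The slope $\gamma$ and the distributions of $T$ and $V$ are unknown, and any intercept is absorbed in $V$. Model (2) is standard in regression calibration and in structural likelihood methods [Carroll, Ruppert, Stefanski and Crainiceanu (2006)]. Schennach (2007) used such a model with $T$ an instrument, that is, with $\theta=0$. The closest earlier work is Ben-Moshe, D'Haultfœuille and Lewbel (2017). They allow $T$ a direct effect, prove identification even when the error distribution is unknown, and obtain a root-$n$ estimator for polynomial regression functions.

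Under (2) the conjecture turns out to have a sharp boundary. Put $R=W-\gamma T=V+U$ and

$$
k_*=\sup\{k\ge0:E\exp(kR^2/\sigma^2)<\infty\}\in[0,1/2].
$$

When $T$ is normal, and $V$ has full support and regular tails, the answer is determined by

$$
\varrho=\frac{2\operatorname{var}(\gamma T)}{(1-k_*)\sigma^2}. \tag{3}
$$

The parametric rate is attainable if $\varrho>1$ and is not attainable if $\varrho<1$. If the density of $T$ dominates a multiple of every normal density, as the logistic and Laplace densities do, then the rate is attainable for every $\gamma\ne0$ and every $\sigma$.

Parametric rates in normal deconvolution usually require some unknown function to be analytic. Here $g$ need only be Lipschitz, $V$ need not have a density, and the density of $T$ need not be continuous. The analytic function is instead a weight that we choose, and $g$ is eliminated by exchanging the residuals $V$ of two subjects. The weight must be smooth enough to be deconvolved and concentrated enough to be integrated against the design. Hardy's (1933) uncertainty principle limits how far these demands can be met together, and a one-sided form of the principle shows that the limit binds every estimator.

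Section 2 constructs the estimator, and Section 3 states the main results. Section 4 gives rates below the threshold, and Section 5 allows $\sigma^2$ to be estimated. Section 6 evaluates the threshold for normal covariates, and Section 7 lists what remains open. The proofs are in the Appendix.

## 2. Definition of the estimator

The letter $C$ denotes a finite positive constant that is free of $n$ and may change from line to line. The imaginary unit is $\mathrm i$.

There are two fixed tuning constants, $s>0$ and $k$. We always take either $k=0$ or $0<k<k_*$. Define

$$
\sigma_k^2=(1-k)\sigma^2,\qquad w(v)=\exp\{kv^2/(2\sigma_k^2)\},\qquad a(x)=\exp\{-x^2/(2s^2)\}.
$$

Then $a(x)=\int\hat a(\omega)e^{\mathrm i\omega x}d\omega$, where $\hat a$ is the $N(0,s^{-2})$ density. Let $V'$ be an independent copy of $V$, and set

$$
\Omega(t,v,v')=(v-v')\,w(v)w(v')\,a(\gamma t)\,a(\gamma t+v-v').
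$$

In terms of $x=\gamma t+v$, the last two factors are $a(x-v)a(x-v')$. For fixed $x$, the function $\Omega$ is therefore antisymmetric in $(v,v')$. Under the assumptions of Section 3, translation invariance of Lebesgue measure gives

$$
\int E\{\Omega(t,V,V')\,g(\gamma t+V)\}\,dt=0, \tag{4}
$$

whatever $g$ and the distribution of $V$ may be. A normal integral also gives

$$
J:=\int t\,E\Omega(t,V,V')\,dt
=-\frac{s\sqrt\pi}{2\gamma|\gamma|}\,E\Big[(V-V')^2e^{-(V-V')^2/(4s^2)}w(V)w(V')\Big], \tag{5}
$$

which is nonzero unless $V$ is constant. Thus $\Omega$ removes $g$ and retains $\theta$.

To correct for measurement error, define

$$
e_{0,\omega}(r)=(1-k)^{1/2}\exp\Big\{\frac{kr^2}{2\sigma^2}+\mathrm i\omega(1-k)r+\frac{\sigma_k^2\omega^2}{2}\Big\},\qquad
e_{1,\omega}(r)=\{(1-k)r-\mathrm i\sigma_k^2\omega\}\,e_{0,\omega}(r).
$$

Completing the square, and then differentiating in $\omega$, shows that

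$$
E\,e_{l,\omega}(v+U)=v^l\,w(v)\,e^{\mathrm i\omega v},\qquad l=0,1. \tag{6}
$$

For $k=0$ this is the usual deconvolution device [Stefanski and Carroll (1990)]. A positive $k$ gives more weight to large residuals and lowers the effective error variance from $\sigma^2$ to $\sigma_k^2$.

To integrate with respect to $dt$, let the *cell* of $T_i$ be the set of $t\in[T_i-1,T_i+1]$ whose nearest design point is $T_i$, with ties going to the smallest index. Let $\Delta_i$ be its length. Weights of this kind are due to Gasser and Müller (1979). Their use for inverse density weighting is studied by Lewbel and Schennach (2007) and Holzmann and Meister (2024).

Let $\hat\gamma$ be the least squares slope of $W$ on $T$, fitted with an intercept. Put

$$
\hat R_i=W_i-\hat\gamma T_i,\qquad \hat A_l(\omega)=n^{-1}\sum_{j=1}^n e_{l,-\omega}(\hat R_j),\qquad \omega_n=(\log n)^{1/2}/\sigma_k,
$$

and define the real numbers

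$$
Z_i=\Delta_i\,a(\hat\gamma T_i)\int_{-\omega_n}^{\omega_n}\hat a(\omega)e^{\mathrm i\omega\hat\gamma T_i}
\big\{e_{1,\omega}(\hat R_i)\hat A_0(\omega)-e_{0,\omega}(\hat R_i)\hat A_1(\omega)\big\}\,d\omega .
$$

The estimator uses the $Z_i$ as instruments:

$$
\hat\theta_n=\sum_{i=1}^n Z_iY_i\Big/\sum_{i=1}^n Z_iT_i. \tag{7}
$$

## 3. Main results

Models (1) and (2) are in force throughout. We use the following conditions.

**ASSUMPTION 1.1.** $V$ is not constant and has finite moments of all orders.

**ASSUMPTION 1.2.** $g$ is locally Lipschitz, and $|g(x)|+|g'(x)|\le C(1+|x|)^C$ almost everywhere.

**ASSUMPTION 1.3.** $E(\varepsilon^2\mid X,T)\ge1/C$ and $E(\varepsilon^4\mid X,T)\le C(1+|T|+|V|)^C$.

**ASSUMPTION 1.4.** $ET^2<\infty$, and for some $\tau>0$ and all Borel sets $S$,
$$P(T\in S)\ge C^{-1}\int_S\exp\{-t^2/(2\tau^2)\}\,dt.$$

**THEOREM 3.1.** *Let Assumptions 1.1–1.4 hold with $2\gamma^2\tau^2>(1-k_*)\sigma^2$. Choose $k$ and $s$, as is then possible, so that*

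$$
(1-k)\sigma^2<s^2<2\gamma^2\tau^2. \tag{8}
$$

*Then*
$$(\hat\theta_n-\theta)/v_n\to_d N(0,1),$$
*where $v_n$ is the function of $T_1,\dots,T_n$ given in (17). Both $nv_n^2$ and its reciprocal are $O_P(1)$. In particular, $\hat\theta_n-\theta=O_P(n^{-1/2})$.*

For the converse, fix $\gamma$, $\sigma$, the distribution of $T$, and a distribution $F$ satisfying Assumption 1.1. Let $\mathcal M$ consist of the models in which

- the distribution of $V$ has a density between $1/2$ and $2$ with respect to $F$, and
- Assumptions 1.2 and 1.3 hold with a fixed, sufficiently large constant.

The value of $k_*$ is the same throughout $\mathcal M$. Write $f_R$ for the density of $V+U$ when $V\sim F$.

**THEOREM 3.2.** *Suppose that $F$ has support $\mathbb R$ and that, for some $\tau>0$ and $0<k_1<1$,*

$$
P(|T|>t)\le Ce^{-t^2/(2\tau^2)}\ \ (t\ge0),\qquad f_R(r)\ge C^{-1}e^{-k_1r^2/\sigma^2},\qquad 2\gamma^2\tau^2<(1-k_1)\sigma^2. \tag{9}
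$$

*For every sequence of estimators $\tilde\theta_n$ there is a member of $\mathcal M$, not depending on $n$, under which $n^{1/2}(\tilde\theta_n-\theta)$ is not bounded in probability. Its function $g$ can be taken to have bounded derivatives of every positive order.*

The two theorems meet at the same boundary.

**COROLLARY 3.3.** *Suppose that $T$ is normal, that $F$ has support $\mathbb R$, and that $-\sigma^2r^{-2}\log f_R(r)$ has a limit as $|r|\to\infty$. If $\varrho>1$, there is an estimator that is root-$n$ consistent and asymptotically normal under every member of $\mathcal M$. If $\varrho<1$, no estimator is root-$n$ consistent under every member of $\mathcal M$.*

Indeed, the limit must equal $k_*$, so the bound on $f_R$ in (9) holds for every $k_1>k_*$. Assumption 1.4 holds for every $\tau^2<\operatorname{var}(T)$, and the tail bound in (9) holds for every $\tau^2>\operatorname{var}(T)$.

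**REMARKS.** (i) For Laplace or logistic $F$ we have $k_*=0$, and the threshold is $\operatorname{var}(\gamma T)=\sigma^2/2$. For normal $F$, put $\lambda=\operatorname{var}(V)/\{\operatorname{var}(V)+\sigma^2\}$. Then $k_*=(1-\lambda)/2$, and the threshold is
$$\operatorname{var}(\gamma T)=(1+\lambda)\sigma^2/4.$$

(ii) Model (2) does not remove the logarithmic barrier for $g$. Let $V$ and $\varepsilon$ be normal, and compare $g_\pm(x)=\pm\omega^{-m}\cos(\omega x)$. The difference between the two conditional densities of $Y$ is periodic in $x$ with mean zero. Given $(T,W)$, the variable $X$ is normal with variance $\lambda\sigma^2$. The two laws of $(Y,T,W)$ therefore differ by $O\{\exp(-\lambda\sigma^2\omega^2/2)\}$ in total variation. Taking $\omega=C(\log n)^{1/2}$ shows that $g(0)$ cannot be estimated faster than $(\log n)^{-m/2}$ over functions with $m$ bounded derivatives. Theorem 3.1 thus exhibits the conjectured contrast between $\theta$ and $g$.

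(iii) Confidence intervals do not require an estimate of $v_n$. Split the sample into six equal parts and compute (7) in each. By Theorem 3.1, the range of the six estimates covers $\theta$ with probability tending to $31/32$, and its length is $O_P(n^{-1/2})$. This is the construction of Kuchibhotla, Balakrishnan and Wasserman (2024).

(iv) It is known that tail conditions can govern the rates of inverse weighted estimators [Khan and Tamer (2010)]. Theorem 3.2 applies to all estimators, including those that know $\gamma$ and the distribution of $T$.

## 4. Rates below the threshold

Call $r_n$ *attainable* if some estimator has error $O_P(r_n)$ uniformly over $\mathcal M$. Call $r_n$ a *lower bound* if
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\mathcal M}P(|\tilde\theta_n-\theta|\ge r_n)\ge1/2.$$

**THEOREM 4.1.** *Let $F$ be normal.*

(i) *Suppose that $T$ is normal and $0<\varrho<1$. Then $n^{-\kappa}$ is attainable for every $\kappa<\varrho/2$, and $n^{-\kappa'}$ is a lower bound for some $\kappa'<1/2$.*

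(ii) *Suppose that $T$ is bounded and has a density bounded away from zero on some interval. There are $c_1,c_2>0$ such that $\exp\{-c_1(\log n)^{1/2}\}$ is attainable and $\exp\{-c_2(\log n)^{1/2}\}$ is a lower bound.*

Crossing the threshold therefore costs a power of $n$. In case (ii) no power of $n$ is attainable, but the rate is still faster than every power of $\log n$.

## 5. Estimated error variance

Suppose that each subject has two measurements $W_{i1}$ and $W_{i2}$, with independent normal errors of the same unknown variance. Let $W_i$ be their average. Its error variance $\sigma^2$ is estimated by
$$\hat\sigma^2=(4n)^{-1}\sum_{i=1}^n(W_{i1}-W_{i2})^2.$$

**THEOREM 5.1.** *Under the conditions of Theorem 3.1, its conclusions hold for (7) computed with $\hat\sigma$ in place of $\sigma$. The variance $v_n^2$ is replaced by $v_n^2+c/n$ for a constant $c\ge0$.*

## 6. An example

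Let $(T,X)$ be nondegenerate bivariate normal with nonzero correlation, so that (2) holds. Write $r=\operatorname{var}(X)/\operatorname{var}(W)$ and $x=\operatorname{corr}^2(T,W)$. Then $\operatorname{var}(\gamma T)/\sigma^2=x/(1-r)$ and $\lambda=(r-x)/(1-x)$. The condition $\varrho>1$ becomes

$$
\operatorname{corr}^2(T,W)>\frac{3-r-(5-6r+5r^2)^{1/2}}{4}.
$$

| Reliability $r$ | 0.9 | 0.8 | 0.7 | 0.5 |
|---|---|---|---|---|
| Critical absolute correlation | 0.22 | 0.30 | 0.35 | 0.42 |

Both sides of the threshold thus occur at ordinary parameter values, and it is the stronger association that gives the better rate. Since $x<r$, the condition never holds when $r\le1/5$.

The threshold arises because the distribution of $V$ is unknown. If $(T,X)$ were known to be normal, then $E(T\mid X)=\alpha_0+\alpha_1X$, and $T-\alpha_0-\alpha_1W$ would be a valid instrument for every $g$.

## 7. Discussion

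Theorem 3.1 establishes the conjectured parametric rate for a nonparametric class of confounded designs. Theorem 3.2 shows that its tail condition is sharp for the designs of Corollary 3.3.

We have not settled the boundary case $\varrho=1$, the exact exponent in Theorem 4.1(i), or the exact constant in Theorem 4.1(ii). We do not claim that (7) is efficient. The upper bounds rely on the independence in (2). The lower bounds let the conditional distribution of $\varepsilon$ depend on the covariates, as the original conditional mean model does, and they need not persist when $\varepsilon$ is known to be independent of $(X,T)$.

## APPENDIX

Lemmas A.1–A.3 concern the estimator. In them, Assumptions 1.1–1.4 hold and $s^2<2\gamma^2\tau^2$, but the first inequality in (8) is not assumed. Fix $\varsigma$ and $\mu$ with

$$
s/|\gamma|<\varsigma<\sqrt2\,\tau,\qquad 1/2<\mu<\min(3/4,\ \tau^2/\varsigma^2),
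$$

and put $b(t)=\exp\{-t^2/(2\varsigma^2)\}$. For $\gamma'$ near $\gamma$, any fixed polynomial in $t$ times $a(\gamma't)$ is bounded by $Cb(t)$.

**LEMMA A.1.** *We have*
$$\sum_i\Delta_ib(T_i)\le C,\qquad E\sum_i\Delta_i^2b^2(T_i)\le C/n,\qquad \max_i\Delta_ib(T_i)=O_P(n^{-\mu}).$$
*Moreover, uniformly over locally Lipschitz $h$ with $|h|+|h'|\le b$,*
$$\sum_i\Delta_ih(T_i)-\int h(t)\,dt=O_P(n^{-\mu}).$$

**PROOF.** Put $\bar b(t)=\sup_{|u|\le1}b(t+u)$ and $f(t)=\exp\{-(|t|+1)^2/(2\tau^2)\}$. By Assumption 1.4, an interval of length $u$ inside $[t-1,t+1]$ contains no design point with probability at most $\exp\{-nuf(t)/C\}$.

Let $N(t)$ be the distance from $t$ to the design, truncated at 1. Let $\Delta(t)\le2$ be the length of the cell containing $t$, or zero if there is none. If $N(t)>u$, then $(t,t+u)$ contains no design point. A cell contains only one distinct design value. Hence, if $\Delta(t)>4u$, one of the intervals $(t+ju,t+ju+u)$, $j=-2,-1,0,1$, contains no design point. Integrating these tail bounds gives

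$$
E\{N(t)^m+\Delta(t)^m\}\le C\{nf(t)\}^{-m'},\qquad 0<m'\le m.
$$

Now
$$\sum_i\{\Delta_ib(T_i)\}^m\le\int\Delta(t)^{m-1}\bar b(t)^m\,dt.$$
The case $m=1$ is the first claim. For $m=2$ the expectation is at most $Cn^{-1}\int\bar b^2/f$, and for $m=4$ it is at most $Cn^{-4\mu}\int\bar b^4f^{-4\mu}$. Both integrals are finite, which gives the next two claims. The quadrature error is at most $\int N\bar b$, whose expectation is at most $Cn^{-\mu}\int\bar bf^{-\mu}=O(n^{-\mu})$. $\square$

Write $Y_i^0=Y_i-\theta T_i$, and define

$$
\begin{aligned}
A_l(\omega)&=E\{V^lw(V)e^{-\mathrm i\omega V}\},\\
B_l(\omega)&=\int a(\gamma t)e^{\mathrm i\omega\gamma t}\,E\{V^lw(V)e^{\mathrm i\omega V}g(\gamma t+V)\}\,dt,\\
\hat B_l(\omega)&=\sum_i\Delta_i\,a(\hat\gamma T_i)e^{\mathrm i\omega\hat\gamma T_i}\,e_{l,\omega}(\hat R_i)\,Y_i^0 .
\end{aligned}
$$

By the definition of $Z_i$ and by (4),

$$
\sum_iZ_iY_i^0=\int_{-\omega_n}^{\omega_n}\hat a\,(\hat B_1\hat A_0-\hat B_0\hat A_1)\,d\omega,\qquad
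\int_{\mathbb R}\hat a\,(B_1A_0-B_0A_1)\,d\omega=0. \tag{10}
$$

Take $k'=0$ if $k=0$, and $k<k'<k_*$ otherwise. Put
$$G(r)=(1+|r|)^5e^{k'r^2/(2\sigma^2)},\qquad \mathcal E(\omega)=(1+|\omega|)^5e^{\sigma_k^2\omega^2/2}.$$
On $[r-1,r+1]$, the functions $e_{l,\omega}$ and their first two derivatives are bounded by $C\mathcal E(\omega)G(r)$. By Hölder's inequality there is $\eta\in(0,1)$ such that $E\{G(R)^{2+\eta}|V|^m\}<\infty$ for all $m\ge0$. By (6) and Jensen's inequality, $Ew^2(V)<\infty$. In particular, $A_l$ and $B_l$ are bounded.

We write $\xi_n(\omega)=\mathcal O(c_n)$ if $|\xi_n(\omega)|\le M_n\tilde\xi_n(\omega)$, where $M_n=O_P(1)$ is free of $\omega$ and $E\tilde\xi_n^2(\omega)\le c_n^2\mathcal E^2(\omega)$. The inequality may fail on an event, free of $\omega$, whose probability tends to zero.

Let $\alpha_l$ and $\beta_l$ denote $\hat A_l$ and $\hat B_l$ computed with the true $\gamma$ and centered at their conditional means given the design.

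**LEMMA A.2.** *The functions $\alpha_l$ and $\beta_l$ are $\mathcal O(n^{-1/2})$. There are nonrandom functions $\dot A_l,\dot B_l=O(1+\omega^2)$ such that*

$$
\hat A_l=A_l+\alpha_l+(\hat\gamma-\gamma)\dot A_l+\mathcal O(n^{-\mu}),\qquad
\hat B_l=B_l+\beta_l+(\hat\gamma-\gamma)\dot B_l+\mathcal O(n^{-\mu}).
$$

**PROOF.** Regard $\hat B_l$ as a function of the slope $\gamma'$ inserted in place of $\hat\gamma$. By (6), its conditional mean at a fixed $\gamma'$ is $\sum_i\Delta_ih(T_i;\gamma')$, where

$$
h(t;\gamma')=a(\gamma't)e^{\mathrm i\omega\gamma't}\,E\{\tilde V^lw(\tilde V)e^{\mathrm i\omega\tilde V}g(\gamma t+V)\},\qquad \tilde V=V-(\gamma'-\gamma)t.
$$

At $\gamma'=\gamma$, the functions $h$ and $\partial h/\partial\gamma'$, together with their derivatives in $t$, are bounded by $C(1+\omega^2)b(t)$. Only one derivative of $g$ is used here.

Set $\dot B_l=\int(\partial h/\partial\gamma')(t;\gamma)\,dt$. By Lemma A.1, the conditional means of $\hat B_l$ and of its first derivative at $\gamma$ differ from $B_l$ and $\dot B_l$ by $\mathcal O(n^{-\mu})$. Their conditional variances are at most $C\mathcal E^2\sum_i\Delta_i^2b^2(T_i)$, so their centered parts are $\mathcal O(n^{-1/2})$.

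We have $\hat\gamma-\gamma=O_P(n^{-1/2})$ and $\max_i|T_i|=o_P(n^{1/2})$. With probability tending to one, the second derivative between $\gamma$ and $\hat\gamma$ is therefore at most
$$C\mathcal E(\omega)\sum_i\Delta_ib(T_i)G(R_i)\,|Y_i^0|(1+|T_i|)^{-m},$$
for any fixed $m$. For large $m$ the sum has bounded expectation. Taylor's formula now gives the expansion of $\hat B_l$.

For $\hat A_l$, the value and first derivative at $\gamma$ are averages of independent, identically distributed variables. Their variances are at most $C\mathcal E^2/n$. By (6), their means are $A_l$ and a function $\dot A_l=O(1+|\omega|)$. The second derivative is at most $C\mathcal E\,n^{-1}\sum_iT_i^2G(R_i)$, and Taylor's formula applies again. $\square$

**LEMMA A.3.** *Put $\nu=s^2/\sigma_k^2$. Both $\sum_iZ_iY_i^0$ and $\sum_iZ_iT_i-J$ are*
$$O_P\{(n^{-1/2}+n^{-\nu/2})\log^Cn\}.$$

**PROOF.** Since $\hat a(\omega)\propto e^{-s^2\omega^2/2}$,

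$$
\int_{|\omega|>\omega_n}\hat a=O(n^{-\nu/2}),\qquad
I_m:=\int_{-\omega_n}^{\omega_n}\hat a\,\mathcal E^m=O\{(1+n^{(m-\nu)/2})\log^Cn\},\quad m=1,2. \tag{11}
$$

Expand the first integral in (10) about $A_l$ and $B_l$. By the second identity in (10), the constant term is $O(n^{-\nu/2})$. By Lemma A.2, all the deviations are $\mathcal O(n^{-1/2})$. Fubini's theorem and the Cauchy–Schwarz inequality show that the linear terms are $O_P(n^{-1/2}I_1)$ and the quadratic terms are $O_P(n^{-1}I_2)$. This proves the first claim.

The same argument applies with $T_i$ in place of $Y_i^0$ and $t$ in place of $g(\gamma t+V)$. The second integral in (10) then equals $J$. $\square$

The remaining lemmas concern the lower bounds. The first is a one-sided, quantitative form of Hardy's theorem, proved by the Phragmén–Lindelöf method.

**LEMMA A.4.** *Let $0<\alpha<\alpha'$ and $L>0$. Suppose that $Q$ is entire and that*
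$$|Q(x+\mathrm iy)|\le C_0e^{C_0x^2+\alpha y^2}\quad(x,y\in\mathbb R),\qquad |Q(x)|\le C_0e^{-\alpha'x^2}\quad(0\le x\le L).$$
*There is $d>0$, depending only on $C_0$, $\alpha$ and $\alpha'$, such that $|Q(z)|\le C_0e^{-d^2L^2}$ for $|z|\le dL$. If the hypotheses hold for every $L$, then $Q\equiv0$.*

**PROOF.** Assume $Q\not\equiv0$ and put $\alpha_0=\alpha'-\alpha$. The function $S(z)=\log|Q(z)e^{\alpha'z^2}/C_0|$ is subharmonic. It satisfies $S\le0$ on $[0,L]$, $S(\mathrm iy)\le-\alpha_0y^2$, and $S(z)\le C_1|z|^2$ everywhere.

On the quarter disc $|z|<L$, $0<\arg z<\pi/2$, consider the bounded harmonic function

$$
\frac{2\alpha_0}{\pi}\operatorname{Im}\{z^2\log(z/L)\}+\frac2\pi(C_1+\alpha_0)L^2\arg\frac{L^2+z^2}{L^2-z^2}.
$$

It equals $0$ on the real side and $-\alpha_0y^2$ on the imaginary side, and it is at least $C_1L^2$ on the arc. By the maximum principle it dominates $S$. For $|z|=r\le L/2$, its second term is at most $Cr^2$. Hence

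$$
S(z)\le\{C_2-(\sqrt2\,\alpha_0/\pi)\log(L/r)\}\,r^2,\qquad \pi/8\le\arg z\le3\pi/8 .
$$

Take $r=2dL$, with $d$ small enough that the braces are negative. This arc is one eighth of the circle $|z|=r$, so its harmonic measure is at least $1/24$ at every point with $|z|\le r/2$. At such points,
$$S(z)\le C_1r^2+\tfrac1{24}\{C_2+(\sqrt2\,\alpha_0/\pi)\log(2d)\}\,r^2 .$$
For small $d$ this is at most $-(1+\alpha')r^2$, which proves the bound. Letting $L\to\infty$ gives the last claim. $\square$

We next construct a submodel of $\mathcal M$. Fix $g_0:\mathbb R\to[0,1]$ with bounded derivatives of every order. Below, $g_0$ without an argument means $g_0(\gamma t+v)$ or $g_0(\gamma T+V)$.

Let $\mathcal B$ be the set of triples $(u,h,c)$ in which $u$ is real, $h$ and $c$ are Borel functions, $\int h\,dF=0$, and
$$\max(|u|,\ \sup|h|,\ \sup|c|)\le\eta_0.$$
Here $\eta_0>0$ is a small constant. With the distance given by this norm, $\mathcal B$ is a complete metric space.

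Put $m(v)=-uv\{1+h(v)\}-c(v)$, and let $\phi$ be the standard normal density. Given $T=t$, let $(Y,V)$ have the following density with respect to $dy\,dF(v)$:

$$
\tfrac12\phi\{y-g_0-2m(v)\}+\tfrac12\phi(y-g_0)+\Big[\tfrac12h(v)+\tfrac32y\{h(v)g_0+c(v)\}\Big]1(|y|\le1). \tag{12}
$$

For small $\eta_0$, the sum of the last two terms is nonnegative, and it is at least $1/C$ on $|y|\le1$. The integral of (12) over $y$ is $1+h(v)$, and its first moment is $\{1+h(v)\}(g_0-uv)$. Thus $V$ is independent of $T$ with law $(1+h)\,dF$, and (1) holds with

$$
\theta=\gamma u,\qquad g(x)=g_0(x)-ux .
$$

Assumption 1.3 follows from the lower bound on the density and from $|m(v)|\le C(1+|v|)$. Every point of $\mathcal B$ therefore defines a member of $\mathcal M$.

Let $\Pi$ denote conditional expectation given $(T,R)$, and let $\|\cdot\|$ denote the $L^2$ norm, both computed with $V\sim F$. For a bounded function $f=f(V)$, define

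$$
\Lambda_{u,h}(f)=\|\Pi f\|+\big\|\Pi\{f\cdot(g_0-uV)-(1+h)V\}\big\| .
$$

**LEMMA A.5.** *Let $(u,h,c)\in\mathcal B$ and $\delta>0$, and let $f$ be bounded with $\int f\,dF=0$. Put $D(v)=\delta v(1+h+uf+\delta f)(v)$. Suppose that*
$$(u',h',c')=\big(u+\delta,\ \ h+\delta f,\ \ c-D\,1(|v|\le\delta^{-1/2})\big)$$
*belongs to $\mathcal B$. The Hellinger distance $H$ between the two laws of $(Y,T,W)$ satisfies*

$$
H\le C\big\{\delta\Lambda_{u,h}(f)+\delta^2\|\Pi(fV)\|+\|D\,1(|V|>\delta^{-1/2})\|\big\}. \tag{13}
$$

**PROOF.** Since $\gamma$ is fixed, we may work with $(Y,T,R)$. First change $h$ and $c$ in the last term of (12), keeping $m$ fixed. The result is still a probability density. The density of $(Y,R)$ given $T$ changes only on $|y|\le1$, where it is at least $f_R(r)/C$. The Hellinger distance for this step is therefore at most
$$C\{\delta\|\Pi f\|+\|\Pi(\delta fg_0+c'-c)\|\}.$$
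Here
$$\delta fg_0+c'-c=\delta\{f\cdot(g_0-uV)-(1+h)V\}-\delta^2fV+D\,1(|V|>\delta^{-1/2}).$$

Next change $m$ to $m'=m-D\,1(|v|>\delta^{-1/2})$. This shifts one normal component and leaves a common nonnegative remainder. Even with $V$ observed, the distance for this step is at most $C\|m'-m\|$. The triangle inequality gives (13). $\square$

The next lemma shows that the leading term in (13) can be made arbitrarily small relative to $\delta$. The passage to the adjoint is standard in the theory of information bounds [van der Vaart (1991)].

**LEMMA A.6.** *Assume the conditions of Theorem 3.2, and let $g_0=0$ on $(-\infty,-1]$ and $g_0=1$ on $[1,\infty)$.*

(i) *For each $(u,h,c)\in\mathcal B$, the infimum of $\Lambda_{u,h}(f)$ over bounded $f$ with $\int f\,dF=0$ is zero.*

(ii) *If $F$ is normal, there is $d_0>0$ such that, for all large $M$, some $f$ with $|f|\le2M$ and $\int f\,dF=0$ satisfies $\Lambda_{0,0}(f)\le CM^{-d_0}$.*

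**PROOF.** Since $|\int f\,dF|\le\|\Pi f\|$, centering $f$ increases $\Lambda_{u,h}(f)$ by at most a constant factor. We may therefore ignore the constraint on the mean.

Work in the Hilbert space of pairs $\psi=\{\psi_0(R),\psi_1(T,R)\}$ of square integrable functions. For a pair of norm at most one, define
$$p(v)=E\psi_0(v+U),\qquad \Psi(t,v)=E\psi_1(t,v+U),\qquad q(v)=E\Psi(T,v).$$
Put $w_1(x)=\exp[k_1x^2/\{2(1-k_1)\sigma^2\}]$. By (9),
$$\int e^{-(r-x)^2/\sigma^2}f_R(r)^{-1}\,dr\le Cw_1^2(x).$$
The Cauchy–Schwarz inequality then shows that $p$ and $q$ extend to entire functions, with

$$
|p(x+\mathrm iy)|+|q(x+\mathrm iy)|\le Cw_1(x)e^{y^2/(2\sigma^2)},\qquad E\Psi^2(T,x)\le Cw_1^2(x). \tag{14}
$$

The inner product of $\psi$ with $[\Pi f,\ \Pi\{f\cdot(g_0-uV)\}]$ is $\int f\rho\,dF$, where

$$
\rho(v)=\tilde p(v)+E\{g_0(\gamma T+v)\Psi(T,v)\},\qquad \tilde p(z)=p(z)-uzq(z).
$$

The function $\rho$ is continuous. If $v\le0$, then $g_0(\gamma T+v)=0$ unless $|\gamma T|>|v|-1$. If $v\ge0$, then $g_0(\gamma T+v)=1$ unless the same event occurs. The last inequality in (9) is equivalent to

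$$
\frac1{4\gamma^2\tau^2}-\frac{k_1}{2(1-k_1)\sigma^2}>\frac1{2\sigma^2}.
$$

The tail bound for $T$, (14) and the Cauchy–Schwarz inequality therefore give, for some $\alpha'>1/(2\sigma^2)$,

$$
|\rho(v)-\tilde p(v)|\le Ce^{-\alpha'v^2}\quad(v\le0),\qquad
|\rho(v)-\tilde p(v)-q(v)|\le Ce^{-\alpha'v^2}\quad(v\ge0). \tag{15}
$$

By (14), the functions $Q_1(z)=\tilde p(-z)$ and $Q_2(z)=\tilde p(z)+q(z)$ satisfy the growth condition of Lemma A.4 for any $\alpha$ strictly between $1/(2\sigma^2)$ and $\alpha'$.

For (i), suppose that $\psi$ is orthogonal to all the pairs $[\Pi f,\Pi\{f\cdot(g_0-uV)\}]$. Then $\rho=0$ almost everywhere under $F$, and hence everywhere. By (15) and Lemma A.4, $Q_1\equiv Q_2\equiv0$, so $q\equiv0$. The inner product of $\psi$ with $[0,\Pi\{(1+h)V\}]$ is $E\{(1+h)Vq(V)\}=0$. This last pair therefore lies in the closure of the linear space formed by the others, which proves (i).

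For (ii), take $u=0$ and $h=0$. By the separation theorem, the distance from $(0,\Pi V)$ to the convex set $\{(\Pi f,\Pi(fg_0)):|f|\le M\}$ is

$$
\sup_{\|\psi\|\le1}\Big[E\{Vq(V)\}-M\int|\rho|\,dF\Big]. \tag{16}
$$

Since $\|q(V)\|\le1$, only pairs with $\int|\rho|\,dF\le C/M$ can contribute a positive value. For such a pair, let $L\ge1$ and consider $\{|Q_j(v)|-Ce^{-\alpha'v^2}\}_+$ on $[0,L]$, with the constant from (15). Since $F$ is normal, its integral is at most $Ce^{CL^2}/M$. By (14) and Cauchy's estimate, its Lipschitz constant is at most $Ce^{CL^2}$. Its maximum is therefore at most $Ce^{CL^2}M^{-1/2}$.

Take $L^2$ to be a small multiple of $\log M$. Then $|Q_j(v)|\le Ce^{-\alpha'v^2}$ on $[0,L]$, and Lemma A.4 gives $|q(v)|\le Ce^{-d^2L^2}$ for $|v|\le dL$. Consequently,
$$E\{Vq(V)\}\le Ce^{-d^2L^2}+\|V1(|V|>dL)\|\le CM^{-d_0}$$
for some $d_0>0$. This bounds (16) and proves (ii). $\square$

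**PROOF OF THEOREM 3.1.** By (8), $\nu>1$, so $\int_{\mathbb R}\hat a\,\mathcal E<\infty$. In the expansion used for Lemma A.3, the constant and quadratic terms are $o_P(n^{-1/2})$ by (11). Insert Lemma A.2 in the linear terms. Its remainders contribute $O_P(n^{-\mu})$, and extending the other integrals to $\mathbb R$ contributes $o_P(n^{-1/2})$.

Define

$$
\begin{aligned}
\zeta(t,r)&=a(\gamma t)\int\hat a\,e^{\mathrm i\omega\gamma t}\{e_{1,\omega}(r)A_0-e_{0,\omega}(r)A_1\}\,d\omega,\\
\chi(r)&=\int\hat a\,\{B_1e_{0,-\omega}(r)-B_0e_{1,-\omega}(r)\}\,d\omega,\\
\Gamma&=\int\hat a\,(\dot B_1A_0+B_1\dot A_0-\dot B_0A_1-B_0\dot A_1)\,d\omega .
\end{aligned}
$$

Then $|\zeta(t,r)|\le Ca(\gamma t)G(r)$ and $|\chi|\le CG$, and $E\chi(R)=0$ by (10). Using the usual linear expansion of $\hat\gamma$, we obtain $\sum_iZ_iY_i^0=\sum_i\xi_{ni}+o_P(n^{-1/2})$, where

$$
\xi_{ni}=\Delta_i\big[\zeta(T_i,R_i)Y_i^0-E\{\zeta(T_i,R_i)Y_i^0\mid T_i\}\big]
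+\frac1n\Big\{\chi(R_i)+\Gamma\frac{(T_i-ET)(R_i-ER)}{\operatorname{var}(T)}\Big\}.
$$

Given the design, the $\xi_{ni}$ are independent with mean zero. Set

$$
v_n^2=J^{-2}\sum_iE(\xi_{ni}^2\mid T_1,\dots,T_n). \tag{17}
$$

The conditional $L^{2+\eta}$ norm of $\xi_{ni}$ is at most $Cc_{ni}$, where $c_{ni}=\Delta_ib(T_i)+(1+|T_i|)/n$. By Lemma A.1 and $ET^2<\infty$,
$$\sum_ic_{ni}^2=O_P(n^{-1}),\qquad \max_ic_{ni}=o_P(n^{-1/2}).$$
In particular, $nv_n^2=O_P(1)$.

For a lower bound, note that $\Delta_i\zeta(T_i,R_i)\varepsilon_i$ is conditionally uncorrelated with the rest of $\xi_{ni}$. Put $h_0(t)=E\zeta(t,R)=E\Omega(t,V,V')$. Assumption 1.3, the Cauchy–Schwarz inequality and Lemma A.1 give

$$
Cnv_n^2\ge n\sum_i\Delta_i^2h_0^2(T_i)\ge\Big\{\sum_i\Delta_i|h_0(T_i)|\Big\}^2\to_P\Big(\int|h_0|\Big)^2 .
$$

The limit is positive because $\int th_0(t)\,dt=J\ne0$.

Finally, $\sum_ic_{ni}^{2+\eta}=o_P(n^{-1-\eta/2})$, so Lyapunov's condition holds conditionally, in probability. Hence $\sum_i\xi_{ni}/(Jv_n)\to_dN(0,1)$. Since $\hat\theta_n-\theta=\sum_iZ_iY_i^0/\sum_iZ_iT_i$ and $\sum_iZ_iT_i\to_PJ$, the theorem follows. $\square$

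**PROOF OF THEOREM 3.2.** Use the submodel (12), with $g_0$ as in Lemma A.6. For each positive integer $K$, let $\mathcal B_K$ be the set of points of $\mathcal B$ at which
$$P(n^{1/2}|\tilde\theta_n-\theta|\le K)\ge0.9\quad\text{for all }n\ge K.$$
The law of the data is continuous on $\mathcal B$ in total variation, and $\theta$ is continuous. Hence $\mathcal B_K$ is closed.

If $\tilde\theta_n$ were root-$n$ consistent at every point, these sets would cover $\mathcal B$. By Baire's theorem, some $\mathcal B_K$ would then contain a neighborhood of a point $(u,h,c)$ of norm less than $\eta_0$.

Apply Lemma A.5 at this point, with $f$ fixed and $\delta=3K/(|\gamma|n^{1/2})$. The perturbed point tends to $(u,h,c)$, so it belongs to $\mathcal B_K$ for large $n$. The two values of $\theta$ differ by $3Kn^{-1/2}$. By the definition of $\mathcal B_K$, the two laws of the sample are then at total variation distance at least $0.8$.

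On the other hand, this distance is at most $n^{1/2}H$. The last two terms of (13) are $o(\delta)$, so
$$\limsup_n n^{1/2}H\le CK\Lambda_{u,h}(f).$$
By Lemma A.6(i), we can choose $f$ to make the right side less than $1/2$. This is a contradiction. $\square$

**PROOF OF THEOREM 4.1.** We first prove the upper bounds. The estimates in Lemmas A.1–A.3 rest on moment bounds that are uniform over $\mathcal M$. By (5), $|J|$ is bounded below uniformly as well.

In case (i), Lemma A.3 gives the rate $n^{-\nu/2}\log^Cn$. Taking $k$ close to $k_*$ and $s^2$ close to $2\operatorname{var}(\gamma T)$ makes $\nu$ arbitrarily close to $\varrho$.

In case (ii), shift $T$ so that its density is bounded below on $[-2t_0,2t_0]$. Intersect every cell with $[-t_0,t_0]$, and take $k=0$ and $s=(\log n)^{-1/4}$. The proof of Lemma A.1, with a constant in place of $f(t)$, gives $E\sum_i\Delta_i^2\le C/n$. It also bounds the quadrature error on $[-t_0,t_0]$ by $O_P(n^{-1})$ times the Lipschitz constant.

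Define $B_l$ by integration over $[-t_0,t_0]$. The proofs of Lemmas A.2 and A.3 then apply with two changes. Their constants acquire factors polynomial in $1/s$, and the restricted range of $t$ alters (4) and (5) by $O[\exp\{-1/(Cs^2)\}]$. Now
$$n^{-\nu/2}=\exp\{-(\log n)^{1/2}/(2\sigma^2)\},$$
and (5) gives $|J|\ge s^4/C$. The claimed upper bound follows.

For the lower bounds, apply Lemma A.5 at $(0,0,0)$, with $\delta\to0$ and $\delta\sup|f|\to0$. Then $|D(v)|\le2\delta|v|$, and the perturbed point lies in $\mathcal B$ for large $n$. If $H=o(n^{-1/2})$, the two-point argument shows that $|\gamma|\delta/2$ is a lower bound. For both choices of $\delta$ below, $\delta^{-1/2}\ge\log n$ for large $n$. Since $F$ is normal, the last term of (13) is then $o(n^{-1})$.

In case (i), condition (9) holds because $\varrho<1$. Take $f$ from Lemma A.6(ii) with $M=n^{1/4}$. Put $\delta=n^{-1/2+d_1}$, where $0<d_1<\min(d_0/4,1/8)$. Then $\delta M\to0$ and
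$$H\le C(\delta M^{-d_0}+\delta^2M)+o(n^{-1})=o(n^{-1/2}).$$
This gives the lower bound for any $\kappa'\in(1/2-d_1,1/2)$.

In case (ii), suppose $|\gamma T|\le t_1$ and put $\ell=2t_1+2$. Choose $g_0$ smooth and $2\ell$-periodic, equal to 1 on $[-t_1,1+t_1]$ and to 0 on $[\ell-t_1,\ell+1+t_1]$.

We use the Turán–Nazarov inequality [Nazarov (1994)]. It states that a trigonometric polynomial $Q$ of period $2\ell$ and degree at most $N$ satisfies
$$\sup|Q|\le(C/|S|)^{2N}\sup_S|Q|$$
for every subset $S$ of a period with measure $|S|>0$. Let $S$ be the part of $[0,1]$ on which $|Q|\le2\int_0^1|Q|$, so that $|S|\ge1/2$. For $N\ge1$ this gives
$$\Big|\int_0^{2\ell}Q\Big|\le e^{CN}\int_0^1|Q|.$$
By the Hahn–Banach theorem there is a $2\ell$-periodic function $f_1$, vanishing off $[0,1]+2\ell\mathbb Z$, such that $|f_1|\le e^{CN}$ and the Fourier coefficients of $f_1-1$ of orders $|j|\le N$ are zero.

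Put $f(v)=v\{f_1(v)-f_1(v-\ell)\}$. By the choice of $g_0$,
$$f(V)g_0(\gamma T+V)-V=V\{f_1(V)-1\}.$$
Given $R$, the variable $V$ is normal with constant variance and with mean linear in $R$. Expanding the periodic factors in Fourier series therefore gives
$$\Lambda_{0,0}(f)+\|\Pi(fV)\|\le C\exp(CN-N^2/C).$$
This is $O(n^{-1})$ when $N$ is a sufficiently large multiple of $(\log n)^{1/2}$, rounded to an integer.

The bound remains $O(n^{-1})$ after $f$ is set to zero for $|v|>\log n$ and then centered. The resulting function satisfies $\sup|f|\le e^{C_3N}$ for some $C_3>0$. With $\delta=e^{-2C_3N}$, inequality (13) gives $H=O(n^{-1})$. This proves the lower bound in (ii). $\square$

**PROOF OF THEOREM 5.1.** Carry out the Taylor expansion of Lemma A.2 jointly in $(\gamma,\sigma^2)$, for $|\omega|\le\omega_n+1$. Since $(\hat\sigma^2-\sigma^2)\omega_n^2=o_P(1)$, the envelope $C\mathcal E(\omega)G(r)$ also bounds the new derivatives of orders one and two, with probability tending to one.

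Differentiating (6) in $\sigma^2$ gives

$$
E\frac{\partial e_{l,\omega}}{\partial\sigma^2}(v+U)=\Big(\frac{\partial}{\partial\sigma^2}-\frac12\frac{\partial^2}{\partial v^2}\Big)\{v^lw(v)e^{\mathrm i\omega v}\}.
$$

The means of the new first derivatives are thus $O(1+\omega^2)$, and Lemma A.2 holds with additional terms linear in $\hat\sigma^2-\sigma^2$. The estimated cutoff differs from $\omega_n$ by $o_P(1)$. The band $\omega_n-1\le|\omega|\le\omega_n+1$ contributes $O_P(n^{-\nu/2+o(1)})=o_P(n^{-1/2})$ to (10).

The expansion in the proof of Theorem 3.1 therefore gains a single term $\Gamma'(\hat\sigma^2-\sigma^2)$, with $\Gamma'$ constant. By normality, $\hat\sigma^2$ is independent of all the $(Y_i,T_i,W_i)$, and $n^{1/2}(\hat\sigma^2-\sigma^2)\to_dN(0,2\sigma^4)$. The result follows with $c=2\sigma^4\Gamma'^2/J^2$. $\square$
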